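# A Short Proof of the Lower Bound on the Number of Samples for Estimating the Average

Claude

*Autonomous unpublished manuscript*

**Abstract**

Canetti, Even and Goldreich gave a lower bound on the number of samples needed to estimate the average of a function. Their theorem covers weak samplers, which may almost always decline to answer. We give a short, elementary proof of this theorem, with the original constants and range of parameters. The proof looks at a single run of the sampler, and uses only Bayes' rule, Chebyshev's inequality and one-variable calculus.

We also show that the usual comparison of two biased coins, on which the original proof rests, cannot give the bound for weak samplers, and that the leading constant is within a factor of 4/3 of the best possible.

**Key words:** Sampling, Estimating, Lower bounds, Post-selection.

## 1 Introduction

Suppose that a function $f:\{0,1\}^n\to[0,1]$ is available through an oracle, and that we want to know its average. An $(\epsilon,\delta)$-**sampler** is a randomized algorithm that evaluates $f$ at a few points and then, except with probability $\delta$, names the average to within $\epsilon$. A **weak** sampler may also decline to answer. It must answer with positive probability, however small, and its error probability is measured conditionally on answering.

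The main theorem of Canetti, Even and Goldreich [CEG, Theorem 1] states that, in the relevant range of parameters, even a weak sampler needs

$$t\;\ge\;\frac{1}{4\epsilon^2}\ln\frac{1}{8\mathrm e\sqrt\pi\,\delta}$$

samples. This theorem is our subject. (The results of [CEG] on coin tosses are independent of it. See [G] for a survey of both topics.)

**Earlier proofs.** The proof in [CEG], which follows a suggestion of Håstad, compares random functions of averages $\frac12+\epsilon$ and $\frac12-\epsilon$. It reduces the problem to a hypergeometric tail, bounds this by a binomial tail (an estimate deferred to a technical report), and applies Stirling's formula. Today one would compare the two distributions using Hellinger distance [BKS] or the Bretagnolle–Huber inequality [BH]; see [T, Chapter 2]. For samplers that always answer this takes a few lines, and we do not claim to shorten that special case.

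None of these arguments gives the theorem for weak samplers. An algorithm that may decline can tell the two averages apart with only $O(\frac1\epsilon\log\frac1\delta)$ samples. In particular, the argument in [CEG] has a gap in the weak case, which we locate in Section 4. We know of no earlier complete proof of the full statement.

**The present proof.** We draw a bias from a truncated Gaussian distribution, and let the values of $f$ be independent bits with that bias. Whatever the sampler sees, the conditional density of the bias stays within a factor of about $\mathrm e^{-4\epsilon^2t}$ of its maximum on an interval slightly too long to be covered by one answer. So every answer, in every run, has a substantial chance of being wrong, and discarding runs cannot help. The proof needs no reduction to testing, no distance between distributions, and no estimate of binomial coefficients or tails.

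Choosing the input at random is the standard Bayesian method for lower bounds, known in complexity theory as Yao's principle [Y]. It is also well known that selection based on the observed data does not affect a posterior distribution; see Dawid [D]. What we add is a prior that works for *every* sequence of sample values, and the short calculation that shows this (Lemma 1).

**Tightness of the constant.** In current terminology, weak samplers are query algorithms with post-selection. The power of post-selection is studied by Cade [C] for classical query complexity, and by Regula, Lami and Wilde [RLW] for hypothesis testing. In Section 4 we use it to estimate the average of a Boolean function with about $\frac1{3\epsilon^2}\ln\frac1\delta$ samples. Thus a proof of the constant $\frac14$ has little room to spare. Nothing in Section 4 is needed for the lower bound.

## 2 The setting

Write $N=2^n$ and $\bar v_f=\frac1N\sum_x f(x)$. The parameters $t,\epsilon,\delta$ may depend on $n$.

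A sampler $S$ is $t$-**regular** if every run queries $f$ at exactly $t$ distinct points, which may be chosen adaptively. Its output is a real number or the symbol $\perp$. We say that $S$ **answers** if the output is a number $y$, and that it **errs** if in addition $|y-\bar v_f|>\epsilon$. It is a **weak $(\epsilon,\delta)$-sampler** if, for every $f$,

$$\mathrm{Prob}(S\text{ answers})>0\qquad\text{and}\qquad \mathrm{Prob}(S\text{ errs})<\delta\cdot\mathrm{Prob}(S\text{ answers}), \tag{1}$$

where the probabilities are over the coin tosses of $S$. An ordinary $(\epsilon,\delta)$-sampler is a weak one that always answers. A sampler **for Boolean functions** need satisfy (1) only for $f:\{0,1\}^n\to\{0,1\}$.

The **view** of a run consists of the coin tosses and the sequence of sample values. It determines the sample points and the output.

## 3 A lower bound for weak samplers

In this section we prove the theorem of [CEG]. Their additional hypothesis $\delta\le\frac16$ is not needed, and "large enough" means larger than an absolute constant.

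**Theorem 1** *Suppose that $n$ is large enough, $\epsilon\le\frac18$ and $t\le 2^{n/2-2}$. Every $t$-regular weak $(\epsilon,\delta)$-sampler, even one for Boolean functions only, satisfies*

$$t\;\ge\;\frac{1}{4\epsilon^2}\ln\left(\frac{1}{8\mathrm e\sqrt\pi\,\delta}\right).$$

The consequence for non-regular samplers follows by the truncation argument of [CEG], which we recall.

**Corollary 1** *Suppose that $n$ is large enough and $\epsilon\le\frac18$. If an ordinary $(\epsilon,\delta)$-sampler makes at most $\mu$ samples in expectation on each Boolean function, then for all $0<\alpha<1$,*

$$\mu\;\ge\;\alpha\cdot\min\left\{2^{n/2-2},\ \frac1{4\epsilon^2}\ln\left(\frac{1-\alpha}{8\mathrm e\sqrt\pi\,\delta}\right)\right\}.$$

**Proof of Corollary 1:** Let $t=\lfloor\mu/\alpha\rfloor$. Stop the sampler with output $\perp$ if it asks for more than $t$ samples, and pad every run to $t$ distinct points. By Markov's inequality this is a weak $(\epsilon,\frac\delta{1-\alpha})$-sampler for Boolean functions. Either $t>2^{n/2-2}$ or Theorem 1 applies. $\square$

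The proof of Theorem 1 uses one calculation.

**Lemma 1** *For $z\in[-1,1]$, define on $(-1,1)$ the function*

$$F(s)=\frac{1+z}2\ln(1+s)+\frac{1-z}2\ln(1-s)-\frac25s^2 .$$

*Then $F$ attains its maximum at a point $m$ such that, whenever $h^2\le\frac1{15}$, we have $|m+h|<1$ and*

$$F(m)-F(m+h)\;\le\;0.947\,h^2 .$$

**Proof.** The function $F$ is concave, and

$$F'(s)=\frac{5z-P(s)}{5(1-s^2)},\qquad\text{where } P(s)=9s-4s^3 .$$

Since $P$ is odd and $P(0.73)>5$, some $m$ with $|m|<0.73$ has $P(m)=5z$. This $m$ maximizes $F$. Let $s=m+h$ with $0<h^2\le\frac1{15}$, so that $|s|<0.73+0.26<1$. Completing a square, and using $9+14h^2\le10$,

$$\begin{aligned}\frac{P(s)-P(m)}h&=9-12s^2+12sh-4h^2\\&=9+14h^2-10s^2-2(s-3h)^2\;\le\;(9+14h^2)(1-s^2).\end{aligned}$$

Hence $-F'(m+h)/h\le(9+14h^2)/5$. Integrating, for either sign of $h$, gives

$$F(m)-F(m+h)\le0.9\,h^2+0.7\,h^4\le0.947\,h^2 .\qquad\square$$

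**Proof of Theorem 1:** Draw $s\in(-1,1)$ with density proportional to $\mathrm e^{-2ts^2/5}$. Given $s$, let the values $f(x)$ be independent bits, each equal to $1$ with probability $\frac{1+s}2$. Run the sampler on $f$.

The inequalities (1) remain true when averaged over $f$. So there is a view in which the sampler gives an answer $y$, and conditioned on which it errs with probability at most $\delta$. *From now on all probabilities are conditioned on this view.* Put

$$\eta=N^{-1/3},\qquad \rho=2\epsilon+\eta,\qquad I=\{s\in(-1,1):\ |s-(2y-1)|\le\rho\}.$$

We show first that $s$ has a fair chance of lying outside $I$, and next that the sampler then almost certainly errs.

*First step.* Besides fixing the coin tosses, the view says exactly that $f$ has certain values at $t$ specific, distinct points. Write the number of ones among these values as $w=t\cdot\frac{1+z}2$, and take $F$ and $m$ from Lemma 1. By Bayes' rule, the density of $s$ is proportional to $(1+s)^w(1-s)^{t-w}\mathrm e^{-2ts^2/5}$, and hence to

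$$g(s)=\mathrm e^{t(F(s)-F(m))}\le1 .$$

Let $J=[m-d,m+d]$, where $d=\frac{38}{37}\rho$. For large $n$ we have $\rho\le0.251$, so $d^2\le\frac1{15}$. Since $0.947\,d^2\le0.999\,\rho^2$, Lemma 1 shows that throughout $J$,

$$g\;\ge\;\gamma:=\mathrm e^{-0.999\,t\rho^2}.$$

The set $I$ has length at most $2\rho$, so $J\setminus I$ has length at least $2\rho/37$. The integral of $g$ is therefore at most $2\rho$ on $I$, and at least $2\rho\gamma/37$ outside $I$. Thus

$$\mathrm{Prob}(s\notin I)\;\ge\;\frac{\gamma}{37+\gamma}\;\ge\;\frac\gamma{38}. \tag{2}$$

*Second step.* Condition also on $s$, and consider

$$X=(2\bar v_f-1)-s=\frac1N\sum_x\bigl(2f(x)-1-s\bigr).$$

The $t$ sampled terms are fixed, and each has absolute value at most $2$. The other terms are independent, with mean $0$ and variance at most $1$. Since $t^2\le N/16$, we get $\mathrm E(X^2)\le(4t^2+N)/N^2\le2/N$. By Chebyshev's inequality, $|X|\le\eta$ with probability at least $1-2N^{-1/3}$.

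If $s\notin I$ and $|X|\le\eta$, then $|2\bar v_f-2y|>\rho-\eta=2\epsilon$, and the sampler errs. By (2),

$$\delta\;\ge\;(1-2N^{-1/3})\cdot\frac{\gamma}{38}.$$

Finally, $0.999\,\rho^2\le4\epsilon^2+999\,\eta^2$ (the difference is $(2\epsilon-999\eta)^2/1000$), and $t\eta^2\le N^{-1/6}$. Consequently

$$\delta\;\ge\;\frac{1-o(1)}{38}\,\mathrm e^{-4\epsilon^2t},$$

where the $o(1)$ term depends on $n$ alone. As $8\mathrm e\sqrt\pi>38.5$, this proves the theorem. $\square$

**Remark:** With a uniform prior, a view consisting only of ones would confine $s$ to within about $1/t$ of $1$, and a weak sampler could wait for that view. The Gaussian factor keeps the peak $m$ away from $\pm1$ for every view. The coefficient $\frac25$ is large enough to do this, and small enough to leave the peak wide.

## 4 On the existence of sample-efficient weak samplers

In this section we describe two algorithms that profit from the right to decline. Both evaluate a Boolean function at $t\le N$ independent, uniformly chosen points. To make them $t$-regular, reuse the known value when a point repeats, and query some fresh point whose value is ignored.

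The first algorithm shows why the earlier proofs do not extend to weak samplers. It outputs $\frac12+\epsilon$ if all $t$ values are $1$, outputs $\frac12-\epsilon$ if all are $0$, and outputs $\perp$ otherwise. On a function of average $\frac12\pm\epsilon$, its conditional error probability is

$$\frac{(1-2\epsilon)^t}{(1+2\epsilon)^t+(1-2\epsilon)^t}\;<\;\mathrm e^{-4\epsilon t}.$$

So $\lceil\frac1{4\epsilon}\ln\frac1\delta\rceil$ samples suffice for (1) on all these functions, and no argument that uses (1) only for them can prove Theorem 1.

In [CEG], the step that fails is the expansion preceding their Equation (7). A probability conditioned on answering is expanded there over the sequences of sample values, but the sequences are weighted by their unconditional probabilities. This objection does not apply to samplers that always answer.

The second algorithm works for all averages. It shows that the constant $\frac14$ in Theorem 1 cannot be replaced by any number larger than $\frac13$.

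**Theorem 2** *Let $\epsilon=1/k$ for an integer $k\ge3$, and let $0<\delta<1$. For some $t\le\frac1{3\epsilon^2}\ln\frac1\delta+\frac2\epsilon$, and every $n$ with $2^n\ge t$, there is a $t$-regular weak $(\epsilon,\delta)$-sampler for Boolean functions.*

**Proof.** Let $\theta(p)=\ln\frac p{1-p}$. For $1\le i\le k-1$ put $p_i=i\epsilon$ and $\theta_i=\theta(p_i)$. Starting from $w_1=0$, define for $1\le i\le k-2$

$$b_i=\left\lceil\frac{\ln(1/\delta)}{\theta_{i+1}-\theta_i}\right\rceil,\qquad w_{i+1}=w_i+2b_i ,$$

and let $t=w_{k-1}$. Since $\theta'(p)=\frac1{p(1-p)}$, the Cauchy–Schwarz inequality gives

$$\frac1{\theta_{i+1}-\theta_i}\le\frac1{\epsilon^2}\int_{p_i}^{p_{i+1}}p(1-p)\,dp .$$

These integrals sum to at most $\frac16$, which gives the stated bound on $t$.

Choose $c_1,\dots,c_{k-1}\in(0,1]$ with $c_{i+1}/c_i=\mathrm e^{-b_i(\theta_i+\theta_{i+1})}$. The ratios are rational, so the $c_i$ can be taken to be dyadic. If the sample values are $w_i$ ones followed by $t-w_i$ zeros, the sampler outputs $p_i$ with probability $c_i$. In all other cases it outputs $\perp$.

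Let $p=\bar v_f$. If $p$ is $0$ or $1$, the only answer of positive probability is $p_1$ or $p_{k-1}$ respectively, and it is correct. Otherwise $p_i$ is output with probability $q_i=c_i\,p^{w_i}(1-p)^{t-w_i}>0$, and

$$q_{i+1}/q_i=\mathrm e^{\,b_i(2\theta(p)-\theta_i-\theta_{i+1})}.$$

If $p_j>p+\epsilon$, then $j\ge2$ and $p<p_{j-1}$, so $q_j<\delta q_{j-1}$. If $p_j<p-\epsilon$, then $j\le k-2$ and $p>p_{j+1}$, so $q_j<\delta q_{j+1}$. Different wrong answers are compared here with different neighbours. Summing, the probability of erring is less than $\delta\sum_iq_i$, as (1) requires. $\square$
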